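# Sharp convergence rates of accelerated kernel herding with a budget of vertex directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated kernel herding approximates the negative gradient by several vertex directions and then performs a line search. We ask how much accuracy a given number of directions can buy, and answer this for Sobolev kernels of smoothness $s$ in dimension $d$. If iteration $j$ uses $m_j$ directions, the best attainable convergence rate is $(\sum_{j\le t}m_j^{2s/d})^{-1/2}$. No gradient approximation converges faster, and a cellwise linear program attains this rate. A fixed budget $m$ therefore gives $m^{-s/d}t^{-1/2}$, which is the Monte Carlo rate in the number of nodes with a constant that grows with $m$. We also analyze fully-corrective positive matching pursuit. For $d\le2$ and $1\le s\le3$, it is an optimal gradient approximation up to logarithms of $m$. For every other Sobolev kernel, we improve its known guarantee by a power of $m$.

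## 1 Introduction

### 1.1 Kernel quadrature and gradient approximation

Kernel quadrature replaces a probability measure $\mu$ by a discrete measure whose worst-case integration error in a reproducing kernel Hilbert space (RKHS) is small. In a Sobolev space of smoothness $s>d/2$, the best error with $N$ nodes has order $N^{-s/d}$ (Novak, 1988). Greedy methods reach this order when signed weights are allowed (Siegel and Xu, 2022; Karvonen and Santin, 2026). With positive weights, rates beyond $N^{-1/2}$ are available through recombination (Hayakawa et al., 2022) and reweighting of random nodes (Hayakawa, 2026).

Kernel herding (Chen et al., 2010; Bach et al., 2012) produces positive weights by the Frank–Wolfe method. Following Combettes and Pokutta (2020), Tsuji and Tanaka (2021) accelerated it by an inner routine that combines up to $K_{\max}$ vertex directions. They showed that progress is governed by the angle $\theta$ between the resulting direction and the negative gradient. At error $e$, their estimates for $m$ directions give
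$$\cos\theta\gtrsim\min\{1,\,e\,m^{1/2}\}.\tag{1.1}$$
This guarantees as much progress as $m$ ordinary herding steps. Their experiments were considerably better, and some matched the optimal slope.

Their analysis leaves the role of $K_{\max}$ undetermined. We ask: *for prescribed numbers of vertex directions, what is the best convergence speed over all inner routines, and does a greedy routine attain it?*

### 1.2 Contributions of this study

Write $\alpha=s/d$.

**Section 3.** We determine the best speed for every sequence of budgets. The lower bound builds on the observation of Canon and Cullum (1968) that line search removes old weight too slowly. Their result concerns single vertices of a polytope. We obtain a version with no loss in the exponent and with the exact dependence on the budgets. One consequence resembles Owen's (2016) theorem that very accurate equal-weight extensible rules need geometrically growing sample sizes. The matching routine combines stratified polynomial-exact rules (Haber, 1969) with moment matching under one extra inequality, as in Hayakawa et al. (2022).

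**Section 4.** We study the inner routine that Tsuji and Tanaka call FC-PMP, the fully-corrective pursuit of Locatello et al. (2017). The known arguments for signed greedy methods use the vanishing of the residual at all selected nodes. Under a cone constraint, a node may lose its weight and this property fails. We replace it by a packing argument.

The main results are the following.

- The best convergence rate is $(\sum_{j\le t}m_j^{2\alpha})^{-1/2}$ for all $d$ and all $s>d/2$ (Theorems 1 and 6).
- The optimal order in the number of nodes is possible only if, infinitely often, one iteration supplies a fixed fraction of all nodes (Corollary 7).
- For FC-PMP, the exponent $1/2$ in (1.1) can always be increased. If $d\le2$ and $1\le s\le3$, it can be replaced, up to logarithms, by the optimal exponent $\alpha$ (Theorem 8).

## 2 Mathematical background

### 2.1 Problem setting

Let $\Omega=[0,1]^d$. Let $K$ be a kernel whose RKHS $\mathcal H_K$ equals $H^s(\Omega)$ with an equivalent norm, where $s>d/2$. Matérn kernels are examples. We assume that $\mu$ has a density bounded above and below by positive constants. Section 3 uses only the upper bound.

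We identify a finite signed measure $\nu$ with its embedding $\int K(x,\cdot)\,\nu(dx)$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H_K$. Thus $\langle v,\nu\rangle=\int v\,d\nu$, and $\|\mu-\nu\|$ is the worst-case error of $\nu$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K$, $\mu$, $s$ and $d$.

### 2.2 Accelerated kernel herding

A nonnegative combination of $m$ vertex directions $\delta_x-\nu$, divided by the sum of its coefficients, equals $\rho-\nu$ for a probability measure $\rho$ with at most $m$ atoms. Hence all four accelerated methods of Tsuji and Tanaka (2021) have the following form.

> **Algorithm 1** (Accelerated kernel herding with budgets $m_1,m_2,\ldots$)
>
> 1. Choose a probability measure $\nu_1$ with at most $m_1$ atoms.
> 2. For $t=2,3,\ldots$, obtain from an inner routine a probability measure $\rho_t$ with at most $m_t$ atoms.
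> 3. Set $\nu_t=(1-\gamma_t)\nu_{t-1}+\gamma_t\rho_t$, where $\gamma_t\in[0,1]$ minimizes $\|\mu-\nu_t\|$.

We put
$$e_t=\|\mu-\nu_t\|,\qquad N_t=\sum_{j\le t}m_j,\qquad S_t=\sum_{j\le t}m_j^{2\alpha}.$$
The total budget $N_t$ serves as the node count, so a node selected twice is counted twice. Since $\nu_t$ is the projection of $\mu$ onto a segment containing $\nu_{t-1}$,
$$e_{t-1}^2-e_t^2\ge\gamma_t^2\|\rho_t-\nu_{t-1}\|^2.\tag{2.1}$$

### 2.3 Estimates in Sobolev spaces

For a cube $Q$ of side $r_Q$, let $|v|_{s,Q}$ be the top-order Sobolev seminorm, or the Slobodeckij seminorm if $s$ is not an integer. Its square is superadditive over disjoint cubes. Let $\Pi$ be the space of polynomials of degree less than $s$, and let $P_Q$ be the $L^2(Q)$-projection onto $\Pi$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) and the Sobolev embedding give
$$\sup_Q|v-P_Qv|\lesssim r_Q^{s-d/2}|v|_{s,Q}.\tag{2.2}$$

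For a fixed $\chi\in C_c^\infty(\mathbb R^d)$, $0<h\le1$ and $z\in\mathbb Z^d$, put $\chi_{h,z}=\chi(\cdot/h-z)$. Appendix A recalls the proof of
$$\Big\|\sum_zc_z\chi_{h,z}\Big\|^2\lesssim h^{d-2s}\sum_zc_z^2,\qquad \sum_z\langle\chi_{h,z},v\rangle^2\lesssim h^{d-2s}\|v\|^2.\tag{2.3}$$

## 3 The best convergence speed for given budgets

### 3.1 A lower bound for every gradient approximation

The following theorem places no restriction on the inner routine, and the budgets may be chosen adaptively.

**Theorem 1.** *There is $c_0>0$ such that every run of Algorithm 1 satisfies*
$$\max_{\tau\le t\le T}\sqrt{S_t}\,e_t\ge c_0\qquad\text{whenever }\tau\le T\text{ and }S_\tau S_T\ge N_\tau^{4\alpha}.$$
*In particular, $\limsup_t\sqrt{S_t}\,e_t\ge c_0$. If $m_t\equiv m$, every interval $[\tau,\lceil\tau^{4\alpha-1}\rceil]$ contains a $t$ with $e_t\ge c_0m^{-\alpha}t^{-1/2}$.*

The proof needs the cost of leaving weight on a few nodes.

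**Lemma 2.** *There is $c_1>0$ with the following property. If a probability measure $\nu$ gives mass at least $w$ to a set $Y$ of at most $n$ points, then $\|\mu-\nu\|\ge c_1n^{-\alpha}w^{\alpha+1/2}$.*

*Proof.* We may assume $w>0$. Take a smooth $\chi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. Let $\psi$ be the sum of those $\chi_{h,z}$ that are nonzero somewhere on $Y$. There are at most $2^dn$ of them. Then $\psi\ge0$, $\psi=1$ on $Y$, and $\int\psi\,d\mu\le Cnh^d$ with $C\ge1$. Choose $h$ so that $Cnh^d=w/2$. By (2.3),
$$w/2\le\langle\psi,\nu-\mu\rangle\lesssim n^{1/2}h^{d/2-s}\|\mu-\nu\|.$$
Substituting $h\asymp(w/n)^{1/d}$ gives the claim. ∎

*Proof of Theorem 1.* Choose $0<c_0\le c_1/2$ so small that
$$\zeta:=(c_0/c_1)^{1/(\alpha+1/2)}+2c_0/c_1$$
satisfies $\zeta<1$ and $(1-\zeta)^{\alpha+1/2}\ge2^{-1/4}$. Suppose that $e_t<c_0S_t^{-1/2}$ for all $\tau\le t\le T$.

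Group the indices $\tau<t\le T$ by the value of $\lfloor\log_2(S_t/S_\tau)\rfloor$. There are at most $\log_2(2S_T/S_\tau)$ groups. We show that the step sizes in each group sum to at most $\zeta$.

Let $u$ be the first index of a group. The measure $\nu_u$ gives mass at least $\gamma_u$ to at most $m_u$ points, and $e_u\le c_0m_u^{-\alpha}$. Lemma 2 yields $\gamma_u\le(c_0/c_1)^{1/(\alpha+1/2)}$.

Over the remaining indices $t$ of the group, $\sum m_t^{2\alpha}\le S_u$. Each of them therefore satisfies
$$e_{t-1}\le e_u\le c_0S_u^{-1/2}\le\tfrac12c_1m_t^{-\alpha}.$$
Lemma 2 gives $\|\rho_t-\mu\|\ge c_1m_t^{-\alpha}$, so $\|\rho_t-\nu_{t-1}\|\ge\frac12c_1m_t^{-\alpha}$. By (2.1) and the Cauchy–Schwarz inequality, the sum over these indices obeys
$$\sum\gamma_t\le\frac2{c_1}\sum m_t^\alpha(e_{t-1}^2-e_t^2)^{1/2}\le\frac2{c_1}\sqrt{S_u}\,e_u\le\frac{2c_0}{c_1}.\tag{3.1}$$

Thus $\prod(1-\gamma_t)\ge1-\zeta$ over each group. The number $w=\prod_{\tau<t\le T}(1-\gamma_t)$ consequently satisfies $w^{\alpha+1/2}\ge(S_\tau/2S_T)^{1/4}$. Now $\nu_T\ge w\nu_\tau$, and $\nu_\tau$ has at most $N_\tau$ atoms. Lemma 2 gives
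$$\sqrt{S_T}\,e_T\ge2^{-1/4}c_1N_\tau^{-\alpha}(S_\tau S_T)^{1/4}\ge2^{-1/4}c_1>c_0,$$
a contradiction. ∎

Theorem 1 does not bound the error at every single $t$. For a fixed budget, however, the bound also holds on logarithmic average.

**Proposition 3.** *If $m_t\equiv m$, then*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}\frac{\sqrt t\,e_t}{t}\gtrsim m^{-\alpha}.$$

*Proof.* Put $\Sigma_T=\sum_{t\le T}e_t/\sqrt t$. The errors decrease, and the claim is trivial unless $e_t\to0$. By Lemma 2, there is then a $\tau$ such that $\gamma_t\le1/2$ and $\|\rho_t-\nu_{t-1}\|\ge\frac12c_1m^{-\alpha}$ for $t>\tau$. As in (3.1), for $n\ge\tau$,
$$\sum_{n<t\le2n}\gamma_t\lesssim m^\alpha\sqrt n\,e_n\lesssim m^\alpha\sum_{n/2<t\le n}\frac{e_t}{\sqrt t}.$$
Summing over $n=\tau,2\tau,4\tau,\ldots$ with $n<T$ gives $\sum_{\tau<t\le T}\gamma_t\lesssim m^\alpha\Sigma_T$. Lemma 2, applied to the weight that $\nu_\tau$ retains in $\nu_T$, yields
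$$T^{-1/2}\Sigma_T\ge e_T\ge c_1N_\tau^{-\alpha}\exp(-Cm^\alpha\Sigma_T).$$
Taking logarithms and letting $T\to\infty$ proves the claim. ∎

**Remark 4** (Other kernels). Let $K$ be any continuous kernel on a compact set whose embedding is injective on probability measures, and suppose that $\mu$ is not purely atomic. Bounded budgets then still force $\sum_te_t/\sqrt t=\infty$.

Indeed, the rules with at most $m$ nodes form a compact set at positive distance from $\mu$. If the series converged, the preceding block estimate would give $\sum\gamma_t<\infty$. Then $\nu_t$ would converge in total variation to a purely atomic measure with the same embedding as $\mu$, which is impossible.

This covers the Gaussian and spherical examples of Tsuji and Tanaka. With a fixed $K_{\max}$, no rate $O(N_t^{-1/2-\varepsilon})$ is possible there.

**Remark 5** (Truncation). The existing routines accept an additional round only if it increases $\cos\theta$ by more than a parameter $\delta$. If $0<\delta<1$, the budget is at most $1+1/\delta$, even when $K_{\max}=\infty$. An iteration with several accepted rounds and $\gamma_t<1$ multiplies the squared error by at most $1-\delta^2$. Since $e_T\ge c_1N_T^{-\alpha}$, only $O(\delta^{-2}\log(2T/\delta))$ of the first $T$ iterations are of this kind. The fast rate of Combettes and Pokutta (2020, Theorem 3.4) assumes polynomially many such iterations, so that hypothesis fails here.

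### 3.2 A gradient approximation that attains the bound

The new batch should be an accurate rule whose error is not positively correlated with the current error. Let $n_0=\dim\Pi+1$.

> **Algorithm 2** (Cellwise linear maximization)
>
> Input: $\nu$ and $m$. Let $f\in\mathcal H_K$ be the embedding of $\mu-\nu$.
>
> 1. If $m<n_0$, return $\delta_x$ for a maximizer $x$ of $f$.
> 2. Otherwise, divide $\Omega$ into closed cubes $Q$ of side $h=1/\lfloor(m/n_0)^{1/d}\rfloor$.
> 3. On each $Q$, maximize $\int f\,d\rho_Q$ over nonnegative measures satisfying $\int\pi\,d\rho_Q=\int_Q\pi\,d\mu$ for all $\pi\in\Pi$. Take a maximizer with at most $n_0$ atoms.
> 4. Return $\rho=\sum_Q\rho_Q$.

The maximum exists by weak compactness. Carathéodory's theorem, applied to $f$ and the nonconstant monomials in $\Pi$, reduces a maximizer to $n_0$ atoms. Hence $\rho$ is a probability measure with at most $m$ atoms. The routine requires the polynomial moments of $\mu$ on the cells.

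**Theorem 6.** *Use Algorithm 2 as the inner routine, and let $\nu_1$ be its output for budget $m_1$ and any input measure. Then $e_t\lesssim S_t^{-1/2}$ for every sequence of budgets and every $t$.*

*Proof.* For $m\ge n_0$ and $v\in\mathcal H_K$, moment matching and (2.2) give
$$|\langle v,\rho-\mu\rangle|\le2\sum_Q\mu(Q)\sup_Q|v-P_Qv|\lesssim h^{s+d/2}\sum_Q|v|_{s,Q}\lesssim h^s\|v\|.$$
Thus $\|\rho-\mu\|\le Cm^{-\alpha}$. After enlarging $C$, this also holds for $m<n_0$.

The restriction of $\mu$ to $Q$ is feasible in step 3. Therefore $\int f\,d\rho\ge\int f\,d\mu$, which is also true in step 1. Equivalently, $\langle\nu-\mu,\rho-\mu\rangle\le0$. It follows that
$$e_t^2\le\min_{0\le\gamma\le1}\big[(1-\gamma)^2e_{t-1}^2+\gamma^2C^2m_t^{-2\alpha}\big]=\big(e_{t-1}^{-2}+C^{-2}m_t^{2\alpha}\big)^{-1}.$$
Induction gives $e_t^{-2}\ge C^{-2}S_t$. ∎

We call a rate $R_t$ *best* if some routine achieves $O(R_t)$ and none achieves $o(R_t)$.

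**Corollary 7.**

1. *For $m_t\equiv m$, the best rate is $m^{-\alpha}t^{-1/2}=m^{1/2-\alpha}N_t^{-1/2}$. The dependence on $m$ is also sharp.*
2. *For $m_t=\lceil t^\kappa\rceil$ with $\kappa\ge0$, the best rate is $N_t^{-(\alpha\kappa+1/2)/(\kappa+1)}$.*
3. *The rate $O(N_t^{-\alpha})$ requires $\limsup_tm_t/N_t>0$. It is attained for $m_t=2^t$.*

*Proof.* By Theorems 1 and 6, the best rate is $S_t^{-1/2}$, with constants independent of the budgets. Evaluating $S_t$ proves everything except the necessity in (3). If $m_t/N_t\to0$, then $\max_{j\le t}m_j=o(N_t)$. Hence $S_t\le N_t\max_{j\le t}m_j^{2\alpha-1}=o(N_t^{2\alpha})$, and Theorem 1 gives $\limsup_tN_t^\alpha e_t=\infty$. ∎

A fixed budget can thus improve on the Monte Carlo error by the factor $m^{\alpha-1/2}$, but it cannot change the exponent.

## 4 Theoretical analysis of fully-corrective positive matching pursuit

### 4.1 Convergence speed

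Unlike Algorithm 2, the following routine uses neither the smoothness $s$ nor a partition of $\Omega$. We consider it with exact maximization and without truncation.

> **Algorithm 3** (FC-PMP)
>
> Input: $\nu$ and $m$. Set $p_0=0$.
>
> 1. For $k=0,\ldots,m-1$, choose a maximizer $x_k$ of $f_k(x)=\langle\mu-\nu-p_k,\delta_x-\nu\rangle$. Let $p_{k+1}$ be the projection of $\mu-\nu$ onto $\operatorname{cone}\{\delta_{x_j}-\nu:j\le k\}$.
> 2. Write $p_k=\lambda_k-\Lambda_k\nu$, where $\lambda_k$ is a nonnegative measure on $\{x_j:j<k\}$ of mass $\Lambda_k$.
> 3. Return $\rho=\lambda_m/\Lambda_m$.

Define
$$\beta=\begin{cases}\alpha&\text{if }d\le2\text{ and }1\le s\le3,\\ \min\{1,\ \alpha/2+1/4\}&\text{otherwise.}\end{cases}$$
In all cases $1/2<\beta\le\alpha$. The first case includes the Matérn kernels of orders $1/2$ and $3/2$ for $d\le2$, and of order $5/2$ for $d=1$.

Put $L=\lceil\log_2(2m)\rceil$. We write $X\lessapprox Y$ for $X\le CL^CY$.

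**Theorem 8.** *Let $\nu$ be any probability measure with $e=\|\mu-\nu\|>0$. The angle $\theta$ between $p_m$ and $\mu-\nu$ satisfies*
$$\cos\theta\ge c\min\{1,\ e\,m^\beta L^{-C}\}.$$

The line search along $\rho-\nu$ gives $\gamma=\min\{1,\Lambda_m\}$. For the outer iteration we use the safeguard of Combettes and Pokutta (2020, Theorem 3.3): when the step is cut short, that is, when $\Lambda_m>1$, we take an ordinary herding step instead.

**Corollary 9.** *With FC-PMP, this safeguard and $m_t\equiv m$, we have $e_t\lessapprox m^{-\beta}t^{-1/2}$ for $t\ge Cm^{2\alpha}$. In particular, for $d\le2$ and $1\le s\le3$,*
$$c_0m^{-\alpha}\le\limsup_{t\to\infty}\sqrt t\,e_t\le CL^Cm^{-\alpha}.$$

*Proof.* If $\Lambda_m\le1$, then $e_t^2=e_{t-1}^2(1-\cos^2\theta)$, so
$$e_t^{-2}-e_{t-1}^{-2}\ge e_{t-1}^{-2}\cos^2\theta.$$
The right side is bounded below by a constant, because $e\cos\theta=\|p_m\|\ge\|p_1\|\gtrsim\max f_0\ge e^2$. An ordinary step also increases $e_t^{-2}$ by a constant, by the proof of Theorem 6. After $O(m^{2\alpha})$ iterations we therefore have $e_t<\min\{1,c_1\}m^{-\alpha}$.

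From then on $\Lambda_m\le1$. Otherwise $\rho$ would lie between $\nu$ and $\nu+p_m$, so that $\|\rho-\mu\|\le e$, contrary to Lemma 2. By Theorem 8, each further iteration increases $e_t^{-2}$ by at least $cm^{2\beta}L^{-C}$. The lower bound is Theorem 1. ∎

The same argument shows that no exponent larger than $\alpha$ is possible in Theorem 8.

### 4.2 Preparation

Put $D_k=\|p_k\|$, $g_k=\max f_k$ and $w_{jk}=f_j-f_k$, where $f_m$ is defined like the other $f_k$. Since $w_{jk}(x)=\langle p_k-p_j,\delta_x-\nu\rangle$,
$$\sup_\Omega|w_{jk}|+|w_{jk}|_{s,\Omega}\lesssim\|p_k-p_j\|.\tag{4.1}$$

**Lemma 10.** *We have $\cos\theta=D_m/e$ and $g_k\ge e^2-D_k^2$. For $j<k$,*
$$D_k^2-D_j^2=\|p_k-p_j\|^2+2\int|w_{jk}|\,d\lambda_j\le2g_j\Lambda_k.\tag{4.2}$$
*Moreover, $w_{jk}(x_j)\ge g_j$, and if $k<m$, then*
$$w_{jk}(x_j)-w_{jk}(x_k)\ge g_k.\tag{4.3}$$

*Proof.* The optimality conditions for projection onto a cone are $f_k(x_j)\le0$ for $j<k$, and $\langle\mu-\nu-p_k,p_k\rangle=0$. They imply that $f_k=0$ on the support of $\lambda_k$, that $\cos\theta=D_m/e$, and that $\int f_k\,d\mu=e^2-D_k^2$.

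On the support of $\lambda_j$ we have $w_{jk}=-f_k\ge0$. Hence $\langle p_k-p_j,p_j\rangle=\int|w_{jk}|\,d\lambda_j$, which gives the equality in (4.2). Also,
$$D_k^2-D_j^2\le2\langle p_k-p_j,p_k\rangle=2\int f_j\,d\lambda_k\le2g_j\Lambda_k.$$
Finally, $w_{jk}(x_j)=g_j-f_k(x_j)\ge g_j$ and $w_{jk}(x_k)=f_j(x_k)-g_k\le g_j-g_k$. ∎

**Selection of comparable rounds.** Let $D=D_m$. We may assume $D^2\le e^2/2$ and $D\le e^2m^\alpha$, since Theorem 8 is otherwise immediate. For $k<m$,
$$e^2/2\le g_k\le w_{k,k+1}(x_k)\lesssim D.$$
The $g_k$ thus occupy $O(L)$ dyadic intervals. Fix the most frequent one, $[g,2g]$ with $g\ge e^2/2$, and put $b=\max\{1,D/g\}\asymp D/g$.

Among these rounds, the clipped masses $\widehat\Lambda_k=\min\{\max\{\Lambda_k,D\},bD\}$ again occupy $O(L)$ dyadic intervals. We obtain a set $I$ of rounds and a number $\Lambda\in[D,bD]$ such that
$$|I|\gtrsim m/L^2,\qquad g\le g_k\le2g,\qquad\Lambda\le\widehat\Lambda_k\le2\Lambda\quad(k\in I).$$
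Since $\cos\theta=D/e\gtrsim eb$, Theorem 8 will follow from
$$|I|\lessapprox b^{1/\beta}.\tag{4.4}$$

Set $\eta=D/\Lambda$ and $a=(b/\eta)^{1/2}$. Then
$$1/b\le\eta\le1,\qquad a\eta\ge1,\qquad a^2\eta=b,\qquad\Lambda\asymp a^2g,\qquad e\lesssim\eta.\tag{4.5}$$
The last relation holds because $1/b\gtrsim e^2/D\ge e$. For $j<k$ in $I$, (4.2) gives
$$D_k^2-D_j^2\le\min\{4g\Lambda_k,D^2\}\lesssim g\Lambda\asymp a^2g^2.\tag{4.6}$$

To control all rounds at once, we use the dyadic decomposition from the Rademacher–Menshov inequality. List $I$ as $k_0<k_1<\cdots$, and let $\mathcal J$ consist of all pairs $(k_{i2^l},k_{(i+1)2^l})$. Every $k\in I$ is joined to $k_0$ by at most $L$ such pairs. For each $l$, the differences $D_k^2-D_j^2$ telescope. Hence
$$\sum_{(j,k)\in\mathcal J}\Big(\|p_k-p_j\|^2+\int|w_{jk}|\,d\lambda_j\Big)\lessapprox\min\{a^2g^2,D^2\}.\tag{4.7}$$

**Cubes that carry little weight.** We take dyadic cubes half-open, so that each generation partitions $\Omega$. Fix an integer $R$ with the following property. If one point $y_i$ is chosen in each of the $R^d$ equal subcubes of a cube $Q$, then $\sup_Q|\pi|\le2\max_i|\pi(y_i)|$ for all $\pi\in\Pi$. Such an $R$ exists because $\sup_Q|\nabla\pi|\lesssim r_Q^{-1}\sup_Q|\pi|$.

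On each subcube place a rescaled copy $\psi$ of a fixed smooth bump, supported in its interior, with $0\le\psi\le1$. There is $c_2>0$ such that $\int\psi\,d\mu\ge2c_2r_Q^d$. Call $Q$ *thin* if, for some $k\in I$, one of its subcubes has $\lambda_k$-mass less than $c_2\Lambda r_Q^d$.

The next lemma shows that thin cubes are rare. Karvonen and Santin (2026) use a related estimate for regions where the power function is large.

**Lemma 11.** *The number of thin dyadic cubes of side $r$ is $\lessapprox\eta^2r^{-2s-d}$. If $Q$ is not thin, then for $j\in I$ and $v\in H^s(\Omega)$,*
$$\sup_Q|v|\lesssim r_Q^{s-d/2}|v|_{s,Q}+\frac1{\Lambda r_Q^d}\int_Q|v|\,d\lambda_j.\tag{4.8}$$

*Proof.* The count is trivial if $\eta=1$. Otherwise $\Lambda>D$, so $\Lambda_k\ge\Lambda$ for $k\in I$. Each thin cube contains a bump $\psi$ such that, for some $k\in I$,
$$c_2r^d\le\langle\psi,\mu-\lambda_k/\Lambda_k\rangle\le|\langle\psi,\mu-\nu\rangle|+|\langle\psi,p_k\rangle|/\Lambda.$$
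The dyadic decomposition gives
$$\max_{k\in I}\langle\psi,p_k\rangle^2\lessapprox\langle\psi,p_{k_0}\rangle^2+\sum_{(j,k)\in\mathcal J}\langle\psi,p_k-p_j\rangle^2.$$
Square the first inequality and sum over the $n$ thin cubes. By (2.3), (4.7) and (4.5),
$$nr^{2d}\lessapprox r^{d-2s}(e^2+D^2/\Lambda^2)\lesssim r^{d-2s}\eta^2.$$

If $Q$ is not thin, each subcube contains a point $y_i$ with $|v(y_i)|\le(c_2\Lambda r_Q^d)^{-1}\int_Q|v|\,d\lambda_j$. Applying the defining property of $R$ to $P_Qv$, together with (2.2), proves (4.8). ∎

The last lemma turns (4.3) into a packing bound. Its change of variables goes back to Minty (1962); see also Dudley (1974).

**Lemma 12.** *Let $y_1,\ldots,y_n\in[0,1]^d$, and let $\pi_1,\ldots,\pi_n\in\Pi$ have oscillation at most $A$ on $[0,1]^d$, where $A\ge1$. Suppose that*
$$(\pi_j-\pi_k)(y_j)-(\pi_j-\pi_k)(y_k)\ge1/2\qquad(j<k).$$
*Then $n\lesssim A^{d/2}$.*

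*Proof.* The gradients and Hessians of the $\pi_k$ have norm at most $B=CA$. Put $\xi_k=\nabla\pi_k(y_k)$ and $z_k=\xi_k+2By_k$. With $y=y_j-y_k\ne0$, Taylor's formula gives $(\xi_j-\xi_k)\cdot y+B|y|^2\ge1/2$. Therefore
$$(z_j-z_k)\cdot y\ge\tfrac12+B|y|^2\ge\sqrt{2B}\,|y|.$$
The points $z_k$ are $\sqrt{2B}$-separated and lie in a ball of radius $O(B)$. Comparing volumes proves the claim. ∎

### 4.3 Proof of Theorem 8

We prove (4.4) in the two cases.

**(A) Arbitrary $d$ and $s$.** By Lemma 11, there is a power of two $r$ with
$$\eta^{2/(2s+d)}\le r\lessapprox\eta^{2/(2s+d)}$$
such that either $r>1$ or no cube of side $r$ is thin. For $k\in I$, put $G_k=D_{k+1}^2-D_k^2$. Apply (4.8) to $w_{k,k+1}$ on the cube containing $x_k$, or apply (4.1) if $r>1$. Lemma 10 gives
$$g\lesssim r^{s-d/2}G_k^{1/2}+\frac{G_k}{\Lambda r^d},\qquad\text{so}\qquad G_k\gtrsim g^2\min\{r^{d-2s},a^2r^d\}.$$
Sum over $I$ without its last element. By (4.6) and (4.5),
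$$|I|-1\lesssim a^2r^{2s-d}+r^{-d}\lessapprox b\,\eta^{\frac{2s-3d}{2s+d}}+\eta^{-\frac{2d}{2s+d}}\lesssim b+b^{\frac{4d}{2s+d}}.$$
This is (4.4) with $\beta=\min\{1,\alpha/2+1/4\}$.

**(B) The case $d\le2$ and $1\le s\le3$.**

*Step 1: an adaptive partition.* For a dyadic cube $Q$, define
$$W(Q)=a^2r_Q^d+\frac L{g^2}\sum_{(j,k)\in\mathcal J}|w_{jk}|_{s,Q}^2,\qquad\omega(Q)=r_Q^{2s-d}W(Q),$$
$$M(Q)=\frac1{g\Lambda}\sum_{(j,k)\in\mathcal J}\int_Q|w_{jk}|\,d\lambda_j.$$
The set function $W$ is superadditive and $M$ is additive. By (4.1) and (4.7), $W(\Omega)\lessapprox a^2$ and $M(\Omega)\lessapprox1$.

Put $u_k=f_k-f_{k_0}$. If $v$ is one of the $u_k$ with $k\in I$, or one of the $w_{jk}$ with $(j,k)\in\mathcal J$, then (2.2) gives
$$\sup_Q|v-P_Qv|\lesssim g\,\omega(Q)^{1/2}.\tag{4.9}$$
Choose $c_3\in(0,1)$ so that the left side is at most $g/8$ whenever $\omega(Q)\le c_3$.

As in Birman and Solomyak (1967), start from $\Omega$ and split a cube into its $2^d$ children as long as $\omega(Q)>c_3$. The root is split because $a\ge1$. The process ends after $O(L)$ generations because $a\le b\lesssim m^\alpha$. We call the final cubes *leaves* and denote them by $q$.

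A split cube $Q$ contains $\lesssim\min\{h^{-d},\omega(Q)h^{2s-d}\}$ leaves of side $hr_Q$. Indeed, their distinct parents are disjoint, and each has $W>c_3(2hr_Q)^{d-2s}$. Bound this minimum by a weighted geometric mean and sum over generations. This gives
$$n_*:=\#\{\text{leaves}\}\lessapprox a^{d/s},\qquad\sum_{q\subset Q}\frac{r_q}{r_Q}\lessapprox\omega(Q)^{\frac{d-1}{2s}}.\tag{4.10}$$

*Step 2: counting the nodes in a leaf.* Let $A_q=1+g^{-1}\max_{k\in I}\operatorname{osc}_qu_k$. Consider the rounds $k\in I$ with $x_k\in q$. Since $|u_k-P_qu_k|\le g/8$ on $q$, inequality (4.3) shows that the polynomials $P_qu_k/g$, rescaled to the unit cube, satisfy the hypotheses of Lemma 12 with $A=A_q$. As $d\le2$, Hölder's inequality gives
$$|I|\lesssim\sum_qA_q^{d/2}\le n_*^{1-d/2}\Big(\sum_qA_q\Big)^{d/2}.\tag{4.11}$$

*Step 3: bounding the oscillations.* Call a dyadic cube $Q$ *good* if it is not thin and $\omega(Q)\le a^2\eta^{-2}r_Q^{4s}$, and *bad* otherwise. By Lemma 11 and superadditivity of $W$, the number of bad cubes of side $r$ is $\lessapprox\eta^2r^{-2s-d}$.

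Since $\omega(Q)\ge a^2r_Q^{2s}$, a good cube has side at least $\ell:=\eta^{1/s}$. It also has $\omega(Q)\ge a^2\eta^2\ge1$, so every leaf is bad.

For a leaf $q$, let $q^*$ be its smallest good ancestor, or $\Omega$ if it has none. Let $\mathcal B$ be the family of split cubes that have a bad child. Every dyadic $Q$ with $q\subsetneq Q\subseteq q^*$ belongs to $\mathcal B$.

Fix $w=w_{jk}$ with $(j,k)\in\mathcal J$. On $q$ we write
$$w=(w-P_qw)+\sum_{q\subsetneq Q\subseteq q^*}(P_{Q'}w-P_Qw)+P_{q^*}w,$$
where $Q'$ is the child of $Q$ containing $q$. The three parts are bounded as follows.

- The first is at most $g/8$ in absolute value.
- By (4.9), the polynomial $P_{Q'}w-P_Qw$ is $O(g\,\omega(Q)^{1/2})$ on $Q'$. Its oscillation on $q$ is therefore $\lesssim(r_q/r_Q)\,g\,\omega(Q)^{1/2}$.
- If $q^*$ is good, (4.8) and (4.9) give $\sup_{q^*}|P_{q^*}w|\lesssim g\,\omega(q^*)^{1/2}+g\,r_{q^*}^{-d}M(q^*)$. Otherwise $q^*=\Omega$, and (4.1), (4.2) and (4.6) give the bound $Cag\le Cg\,\omega(\Omega)^{1/2}$. In either case, passing to the oscillation on $q$ gains a factor $O(r_q/r_{q^*})$.

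Each $u_k$ is, up to sign, a sum of at most $L$ such functions $w$. Summing over the leaves and using (4.10), we obtain
$$\sum_qA_q\lessapprox a^{d/s}+\sum_{Q\in\mathcal B}\omega(Q)^\sigma+\sum_{Q\text{ good, split}}\omega(Q)^{\frac{d-1}{2s}}r_Q^{-d}M(Q),\tag{4.12}$$
where $\sigma=\frac12+\frac{d-1}{2s}<1$.

*Step 4: summation.* The number of cubes of side $r$ in $\mathcal B$ is $\lessapprox r^{-d}\min\{1,\ell/r\}^{2s}$. The sum of their values of $\omega$ is $\lessapprox a^2r^{2s-d}$. By Hölder's inequality, their contribution to (4.12) is
$$\lessapprox a^{2\sigma}r^{s-1}\min\{1,\ell/r\}^{s-d+1}\le a^{2\sigma}\ell^{s-1}=a^{d/s}(a\eta)^{1-1/s}.$$
Here we used $s\ge1$ for $r\le\ell$, and $d\le2$ for $r\ge\ell$.

For a good cube, $r_Q\ge\ell$ and $a\eta\ge1$ give
$$\omega(Q)^{\frac{d-1}{2s}}r_Q^{-d}\le(a/\eta)^{\frac{d-1}s}r_Q^{d-2}\le a^{\frac{d-1}s}\eta^{-\frac1s}\le a^{d/s}.$$
The values of $M$ in one generation sum to $\lessapprox1$, and there are $O(L)$ generations. Therefore $\sum_qA_q\lessapprox a^{d/s}(a\eta)^{1-1/s}$.

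Substituting this into (4.11), and using $s\le3$, we conclude that
$$|I|\lessapprox a^{d/s}(a\eta)^{\frac{d(s-1)}{2s}}\le(a^2\eta)^{d/s}=b^{d/s}.$$
This is (4.4) with $\beta=\alpha$. ∎

## 5 Conclusion

For Sobolev kernels, the best convergence rate of accelerated kernel herding is $(\sum_jm_j^{2s/d})^{-1/2}$. It is the rate obtained by averaging optimal $m_j$-point rules whose errors are mutually orthogonal. A fixed budget improves only the constant in the Monte Carlo rate, whereas doubling budgets allow the optimal rate. For $d\le2$ and $1\le s\le3$, the existing routine FC-PMP obtains the whole benefit of a fixed budget, up to logarithms.

### Future work

- Outside that range, Theorem 8 improves on (1.1) but does not reach the exponent $s/d$. We do not know whether FC-PMP attains it, or whether the logarithms are needed.
- The lower bounds apply to non-corrective pursuit and to both cosine-maximizing routines of Tsuji and Tanaka. We have not determined the exact dependence of these routines on the budget.

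## Appendix A. Proofs

### A.1 Proof of (2.3)

Let $\phi=\sum_zc_z\chi_{h,z}$. The supports of the summands have bounded overlap. For every integer $l\ge0$, it follows that $\|\phi\|_{H^l(\mathbb R^d)}^2\lesssim h^{d-2l}\sum_zc_z^2$. Hölder's inequality on the Fourier side, between $l=0$ and $l=\lceil s\rceil$, gives the same bound at order $s$. Restriction to $\Omega$ and norm equivalence prove the first inequality.

For the second, take $c_z=\langle\chi_{h,z},v\rangle$. Then
$$\sum_zc_z^2=\langle\phi,v\rangle\lesssim h^{d/2-s}\Big(\sum_zc_z^2\Big)^{1/2}\|v\|,$$
which is the claim. ∎
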